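# Proper Scoring Rules, Fitted Rivals, and the Square of the Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a strictly proper scoring rule, the true distribution has a higher expected score than any rival fixed in advance. In estimation and in model comparison, the rival is fitted to the observations on which it is scored. We ask how many independent observations are needed before some scoring rule, tailored to the model, gives the truth a higher expected mean score than every fitted rival in the model at Hellinger distance at least $\epsilon$.

Suppose that the model is covered by $e^H$ Hellinger balls whose radius is a small multiple of $\epsilon$. Estimators based on tests reach accuracy $\epsilon$ with order $H/\epsilon^2$ observations. We show that the worst-case sample size for scoring rules is $H^2/\epsilon^2$, up to logarithmic factors. If the centers of the balls have densities at most $e^b$ with respect to some probability measure, where $b\le H$ and $b$ is large, it is $Hb/\epsilon^2$, again up to such factors. The upper bound is attained by a bounded proper rule and requires no domination or bracketing. The lower bound holds for all rules with integrable truthful scores, proper or not. For mixtures of four uniform distributions, no sample size suffices at accuracy $1/12$. The lower bounds concern expected scores, while the upper bound also controls the risk of optimum score estimators.

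*Key words and phrases.* Calibration; Hellinger distance; Metric entropy; Minimum contrast estimation; Optimum score estimation; Wright–Fisher model.

## 1 Introduction

Gneiting and Raftery (2004, 2007) proposed fitting a model by maximizing the mean score

$$\mathcal S_n(Q)=\frac1n\sum_{j=1}^n S(Q,X_j),$$

where the strictly proper scoring rule $S$ is chosen to suit the problem. They also asked how propriety can be retained when parameters are estimated from the data being scored. Both issues lead to the same comparison. If the sample comes from $P$, strict propriety gives $E\,\mathcal S_n(Q)<E\,\mathcal S_n(P)$ for fixed $Q\ne P$. One would like this to remain true when $Q$ is the best fit among all members of the model that are appreciably wrong.

For the logarithmic score this can fail at every sample size (Kiefer and Wolfowitz 1956). The freedom to choose $S$ might be expected to repair such failures, and there is a natural benchmark. If a model is covered by $e^H$ Hellinger balls of radius $r$, where $H\ge1$, then estimators built from tests have squared Hellinger risk of order $r^2+H/n$, without further assumptions (Le Cam 1973; Birgé 1983, 2006; see also Baraud, Birgé and Sart 2017). Those estimators do not maximize a mean score. Can a tailored scoring rule single out the truth with equally few observations?

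We show that it cannot, and we determine the loss up to logarithmic factors. At accuracy $\epsilon$, a large constant multiple of $r$, about $H^2/\epsilon^2$ observations always suffice for the truth to beat every fitted rival in expected mean score. On some finite models, about as many are necessary. One factor of $H$ is the usual cost of fitting. The other is the logarithm of a bound on the densities, and it is smaller when the model has a moderate envelope.

Earlier work mostly studies a given rule. Pfanzagl (1969) and Dawid, Musio and Ventura (2016) treat consistency and parametric asymptotics. Wong and Shen (1995) prove, under bracketing conditions, that the likelihood of the truth exceeds that of all distant rivals. Birgé and Massart (1993) show that standard minimum contrast estimators can have suboptimal rates, and Han (2021) identifies large models in which they do not. Closest to our upper bound are Gerber, Jiang, Polyanskiy and Sun (2023), who obtain nearly minimax estimators of smooth densities and normal mixtures from energy distances. Kunkel, Trabs and Gneiting (2026) study the different problem of minimax rates when the loss is a score divergence. Waghmare and Ziegel (2025) survey the area. Here the optimization is over all scoring rules, and the model is arbitrary.

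Section 2 defines the problem and identifies the obstruction: a wrong forecast that is calibrated and has the same distribution as the truth. Section 3 constructs the rule that gives the upper bound. Section 4 builds obstructions, first for mixtures of uniform distributions and then for the matching lower bound. Section 5 draws consequences for optimum score estimation and states what remains open.

## 2 Characterization of propriety against fitted rivals

A *model* $\mathcal M$ is any set of probability measures on a measurable space $(\Omega,\mathcal A)$. Scores are positively oriented. We write $Pg=\int g\,dP$ and $S(Q,P)=\int S(Q,x)\,dP(x)$, and $\mathbb P_n$ denotes the empirical measure. A rule is *regular* on $\mathcal M$ if $S(P,\cdot)$ is $P$-integrable for every $P\in\mathcal M$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The total variation distance satisfies $h^2/2\le \mathrm{TV}\le h$. With $\|g\|_P^2=Pg^2$, the Cauchy–Schwarz and triangle inequalities give

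$$|(P-Q)g|\le h(P,Q)\,(\|g\|_P+\|g\|_Q),\qquad \|g\|_P\le\|g\|_Q+h(P,Q)\,\|g\|_\infty . \tag{1}$$

**Definition 2.1** A regular scoring rule is *$(n,\epsilon)$-proper* on $\mathcal M$ if

$$E_P\big[\mathcal S_n(\hat Q)-\mathcal S_n(P)\big]<0$$

for every $P\in\mathcal M$ and every possibly randomized estimator $\hat Q$ with values in $\{Q\in\mathcal M:h(P,Q)\ge\epsilon\}$ for which the expectation exists. Here $X_1,\dots,X_n$ are independent with law $P$.

Constant estimators recover strict propriety for pairs at distance at least $\epsilon$. In general, the definition says that no submodel that misses the truth by $\epsilon$ can be fitted so as to match it in expected score. The rule may depend on $n$ and $\mathcal M$, and it may include any finite deterministic penalty on $Q$.

The difficulty lies in the requirement that the criterion be a mean score. If $\tilde P$ is an estimator with $E_Ph(\tilde P,P)<\epsilon/2$, the criterion $Q\mapsto-h(\tilde P,Q)$ has the analogous property by the triangle inequality.

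A *link* is a joint distribution of a sample $X_1,\dots,X_n$ and two random members $P,Q$ of $\mathcal M$, each taking finitely many values, such that

1. given $P$, the observations are independent with law $P$;
2. $Q$ is calibrated, in the sense that $E[\mathbb P_n\mid Q]=Q$;
3. $P$ and $Q$ have the same distribution.

It is an *$(n,\epsilon)$-link* if $h(P,Q)\ge\epsilon$ almost surely. The observations need not be independent given $Q$.

**Theorem 2.2** *If $\mathcal M$ admits an $(n,\epsilon)$-link, then no regular scoring rule is $(n',\epsilon)$-proper on $\mathcal M$ for any $n'\le n$. If $\Omega$ and $\mathcal M$ are finite and there is no such link, then an $(n,\epsilon)$-proper rule exists.*

*Proof.* For a link,

$$E\,\mathcal S_n(Q)=E\,S(Q,Q)=E\,S(P,P)=E\,\mathcal S_n(P).$$

Hence $E[\mathcal S_n(Q)-\mathcal S_n(P)\mid P]\ge0$ for some value of $P$. Given that value, $Q$ is a randomized estimator that violates Definition 2.1. Passing to a random subsample gives a link of size $n'$.

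In the finite case, each pair of a truth and an eligible nonrandomized estimator defines a linear functional $S\mapsto E_P[\mathcal S_n(\hat Q)-\mathcal S_n(P)]$ on $\mathbb R^{\mathcal M\times\Omega}$. By the separation theorem, either some $S$ makes all of these finitely many functionals negative, or a convex combination of them vanishes. Such a combination defines a joint law with property 1, with $h(P,Q)\ge\epsilon$, and with

$$E[\mathbb P_n\mathbf 1\{Q=R\}]=\Pr(P=R)\,R\qquad\text{for all }R\in\mathcal M.$$

Comparing total masses gives property 3, and property 2 follows. ■

The first step is the familiar formula for the expected score of a calibrated forecaster (DeGroot and Fienberg 1983).

## 3 Scoring rules for arbitrary models

Let $1\le b\le H$ and $0<r\le1$. We say that $\mathcal M$ has *type $(H,b,r)$* if it is covered by at most $e^H$ closed Hellinger balls of radius $r$ whose centers have densities at most $e^b$ with respect to one probability measure $\nu$. Members of $\mathcal M$ need not have densities. The value $b=H$ imposes no restriction, since $\nu$ can be the average of the centers. Put

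$$B=b+\log(2/r^2),\qquad L=H+\log(2/r^2).$$

**Theorem 3.1** *Let $\mathcal M$ have type $(H,b,r)$. There is a scoring rule $S$, proper relative to all probability measures and with $|S|\le CB$, that has the following property. For every $n$ and every $P\in\mathcal M$ there is a random variable $\Gamma\ge0$ with $E_P\Gamma\le CBL/n$ such that*

$$\mathcal S_n(Q)-\mathcal S_n(P)\le\Gamma-\big(c\,h^2(P,Q)-Cr^2\big)_+\qquad\text{for all }Q\in\mathcal M. \tag{2}$$

The logarithmic score on the centers locates a member of $\mathcal M$ only to within about $r\sqrt B$, because mass $r^2$ can contribute $Br^2$ to a log likelihood ratio. We therefore correct each center by a minimum relative entropy fit to a family of bounded tests. Relaxed entropy fits of this kind appear in Dudík, Phillips and Schapire (2007), and bounded substitutes for log likelihood ratios appear in Baraud et al. (2017). Sections 3.1–3.3 prove the theorem.

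### 3.1 The expected score function

Mix each center with $\nu$, giving $\nu$ weight $r^2/2$. The new centers $P_i$ have densities $p_i$ with values in $[r^2/2,e^b]$, and every member of $\mathcal M$ is within $2r$ of one of them. Put

$$f_i=\log p_i,\qquad g_{kl}=\frac{p_k-p_l}{p_k+p_l}.$$

Then $|f_i|\le B$ and $|f_i-f_k|\le B$.

Let $\mathcal U$ consist of $0$ and the functions $\pm2^{-j}g_{kl}$ and $\pm2^{-j}g_{kl}^2$ for $0\le j\le7+\lceil\log_2(1/r)\rceil$. We have $\log|\mathcal U|\le CL$. Every $u\in\mathcal U$ satisfies $|u|\le1$, and either $u/2\in\mathcal U$ or $|u|\le r$.

For a finite signed measure $Q$ and a probability measure $R$, define

$$\lambda_u(Q,R)=(Q-R)u-(Q+R)u^2,\qquad W(Q,R)=\sigma\log\sum_{u\in\mathcal U}e^{\lambda_u(Q,R)/\sigma},$$

where $\sigma=r^2/L$. The function $W$ is jointly convex, and $W\ge\max_u\lambda_u\ge0$. For probability measures, (1) gives $\lambda_u\le h^2/2$, so that

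$$W(Q,R)\le\tfrac12h^2(Q,R)+Cr^2. \tag{3}$$

With $\tau=B\sigma\le r^2$, set

$$F_i(Q)=\min_R\Big\{\tfrac12\mathrm{KL}(R,P_i)+B\,W(Q,R)\Big\},\qquad G_i(Q)=Qf_i+F_i(Q),$$

$$G(Q)=\tau\log\sum_ie^{G_i(Q)/\tau}.$$

The minimum is over probability measures. It is attained, because the sublevel sets of the Kullback–Leibler divergence are weakly compact in $L^1(P_i)$ and $W(Q,\cdot)$ is weakly continuous.

These formulas define $G$ as a finite convex function of the finitely many coordinates $Qf_i$ and $Q(u-u^2)$, $u\ne0$. In the maximum norm it is $1$-Lipschitz in the first group of coordinates and $B$-Lipschitz in the second. A subgradient at $Q$ therefore yields a function $\phi_Q$ with $|\phi_Q|\le3B$ and

$$G(Q')\ge G(Q)+(Q'-Q)\phi_Q\qquad\text{for all signed measures }Q'. \tag{4}$$

Define $S(Q,x)=G(Q)+\phi_Q(x)-Q\phi_Q$. By (4), the divergence

$$d(P,Q)=S(P,P)-S(Q,P)=G(P)-G(Q)-(P-Q)\phi_Q$$

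is nonnegative, so $S$ is proper. Taking $R=P_i$ and using (3) shows that $|G|\le CB$ on probability measures. Thus $|S|\le CB$.

**Lemma 3.2** *Let $h(P,P_k)\le2r$, let $R_i$ attain the minimum in $F_i(P)$, and put $\delta_i=G(P)-G_i(P)\ge0$. Then*

$$B\,W(P,R_i)\le2\delta_i+CBr^2,\qquad P(f_i-f_k)^2\le CB(\delta_i+Br^2).$$

*Proof.* Put $\ell=f_k-f_i$ and $D=P_k\ell=\mathrm{KL}(P_k,P_i)$. Since $x^2\le3B(x+e^{-x}-1)$ for $|x|\le B$, we have $P_k\ell^2\le3BD$. By (1),

$$\|\ell\|_P\le\sqrt{3BD}+2Br,\qquad |(P-P_k)\ell|\le\tfrac14D+CBr^2 .$$

The choice $R=P_k$ and (3) give $F_i(P)\le\frac12D+CBr^2$. Hence $G_i(P)\le Pf_k-\frac14D+CBr^2$. On the other hand, $G(P)\ge G_k(P)\ge Pf_k$. It follows that $D\le4\delta_i+CBr^2$. Both claims follow, because $B\,W(P,R_i)\le F_i(P)$. ■

### 3.2 Discrimination

**Lemma 3.3** *For $P,Q\in\mathcal M$, we have $d(P,Q)\ge c\,h^2(P,Q)-Cr^2$.*

*Proof.* We may assume that $h(P,Q)/r$ exceeds a large absolute constant. Choose centers $P_k$ and $P_l$ within $2r$ of $P$ and $Q$, respectively. Put $g=g_{kl}$ and

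$$\Delta=(P_k-P_l)g=(P_k+P_l)g^2 .$$

Then $\Delta\ge h^2(P_k,P_l)\ge h^2(P,Q)/4$, so $\Delta/r^2$ is large. By (1), $Pg^2\le2\Delta$ and $|(P-P_k)g|\le\Delta/10$. The same bounds hold for $Q$ and $P_l$.

Let $R_i$ and $R_i'$ attain the minima in $F_i(P)$ and $F_i(Q)$. Call $i$ *good* if both $W(P,R_i)$ and $W(Q,R_i')$ are at most $2^{-11}\Delta$. Write $\bar P=(P+Q)/2$ and $\bar G=(G(P)+G(Q))/2$.

Suppose that $i$ is good. The test $u=-g^2/2$ gives $\frac14R_ig^2-\frac34Pg^2\le2^{-11}\Delta$, so $R_ig^2\le7\Delta$. The tests $u=\pm2^{-7}g$ then give

$$|(P-R_i)g|\le2^{-4}\Delta+9\cdot2^{-7}\Delta\le\Delta/7 .$$

The same holds for $Q$ and $R_i'$. Therefore $(R_i-R_i')g\ge\Delta/2$, and (1) yields $h^2(R_i,R_i')\ge\Delta/112$.

With $\bar R=(R_i+R_i')/2$, the inequality $\mathrm{KL}\ge h^2$ implies

$$\tfrac12\mathrm{KL}(R_i,P_i)+\tfrac12\mathrm{KL}(R_i',P_i)-\mathrm{KL}(\bar R,P_i)=\tfrac12\mathrm{KL}(R_i,\bar R)+\tfrac12\mathrm{KL}(R_i',\bar R)\ge\tfrac14h^2(R_i,R_i').$$

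Using $\bar R$ in the definition of $F_i(\bar P)$, together with the joint convexity of $W$, we obtain

$$G_i(\bar P)\le\tfrac12\big(G_i(P)+G_i(Q)\big)-c\Delta .$$

By the Cauchy–Schwarz inequality, the good indices contribute at most $e^{(\bar G-c\Delta)/\tau}$ to $\sum_ie^{G_i(\bar P)/\tau}$.

If $i$ is not good, Lemma 3.2 shows that $G-G_i\ge cB\Delta$ at $P$ or at $Q$. Convexity gives $G_i(\bar P)\le\bar G-cB\Delta$. There are at most $e^H\le e^{Br^2/\tau}$ indices, and $\Delta/r^2$ is large. Hence these indices also contribute at most $e^{(\bar G-c\Delta)/\tau}$.

Thus $G(\bar P)\le\bar G-c\Delta+\tau\log2$. Finally, (4) with $Q'=\bar P$ gives $d(P,Q)\ge2(\bar G-G(\bar P))$. ■

### 3.3 The gain from fitting

*Proof of Theorem 3.1.* Fix $P\in\mathcal M$, put $\xi=\mathbb P_n-P$, and define

$$2\Gamma=G(P+2\xi)-G(P)-2\xi\phi_P\ge0 .$$

Inequality (4) with $Q'=P+2\xi$ gives $\xi(\phi_Q-\phi_P)\le\Gamma+\frac12d(P,Q)$. Consequently

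$$\mathcal S_n(Q)-\mathcal S_n(P)=\xi(\phi_Q-\phi_P)-d(P,Q)\le\Gamma-\tfrac12d(P,Q),$$

and Lemma 3.3 proves (2).

It remains to bound $E\Gamma$. In the notation of Lemma 3.2, let

$$\psi_{iu}=f_i-f_k+B(u-u^2),\qquad a_{iu}=\delta_i+B\big(W(P,R_i)-\lambda_u(P,R_i)\big)\ge0 .$$

Then $|\psi_{iu}|\le3B$ and $\sum_{i,u}e^{-a_{iu}/\tau}=1$. The number $N$ of pairs $(i,u)$ satisfies $\log N\le CL$. Keeping each $R_i$ fixed as $P$ moves to $P+2\xi$ gives

$$G(P+2\xi)-G(P)-2\xi f_k\le\tau\log\sum_{i,u}e^{(2\xi\psi_{iu}-a_{iu})/\tau}. \tag{5}$$

The expectation of the left side is $2E\Gamma$.

If $u/2\in\mathcal U$, then, with all terms evaluated at $(P,R_i)$,

$$Pu^2\le(P+R_i)u^2=4\lambda_{u/2}-2\lambda_u\le2W+2(W-\lambda_u).$$

Otherwise $Pu^2\le r^2$. In either case Lemma 3.2 yields $P\psi_{iu}^2\le CB(a_{iu}+Br^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, there is a number $t_0=CB/n$ such that

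$$E\,e^{2\xi\psi_{iu}/t}\le\exp\Big(\frac{4P\psi_{iu}^2}{nt^2}\Big)\le\exp\Big(\frac{t_0}{t^2}\,(a_{iu}+Br^2)\Big)\qquad\text{for }t\ge t_0 .$$

Take $t=\max(\tau,t_0)$ and $\kappa=t_0/t$. Replacing $\tau$ by $t$ does not decrease the right side of (5). Jensen's inequality gives

$$2E\Gamma\le t\log\sum_{i,u}e^{-(1-\kappa)a_{iu}/t}+\kappa Br^2 .$$

If $t=t_0$, the sum equals $N$. If $t=\tau$, it is at most $N^\kappa$ by Hölder's inequality. In both cases the first term is at most $t_0\log N$. The second is at most $t_0Br^2/\tau=t_0L$. Hence $E\Gamma\le CBL/n$. ■

If $\mathcal A$ is generated by a countable algebra $\{E_1,E_2,\dots\}$, the rule

$$S_0(Q,x)=-\sum_j2^{-j}\big(Q(E_j)-\mathbf 1\{x\in E_j\}\big)^2$$

is strictly proper and takes values in $[-1,0]$. Adding $r^2S_0$ changes the left side of (2) by at most $r^2$.

**Corollary 3.4** *A model of type $(H,b,r)$ admits a bounded proper scoring rule that is $(n,\epsilon)$-proper whenever $\epsilon\ge Cr$ and $n\ge CBL/\epsilon^2$. If $\mathcal A$ is countably generated, the rule can be taken strictly proper relative to all probability measures.*

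## 4 Limits common to all scoring rules

A calibrated forecast can change in two ways. It can become sharper by absorbing sampling noise, or coarser by forgetting information. We combine these in a periodic process. One part of the forecast sharpens while the other parts move a fixed distance at each step by forgetting. Read backwards, the forgetting steps form a martingale with large increments. Such martingales are the classical obstruction to uniform convexity (Pisier 1975).

### 4.1 Loops

Fix $n$ and $w\in(0,1]$, and put $\pi_j=\Pr\{\mathrm{Bin}(n,w)\ge j\}/(nw)$ for $j\ge1$. These weights sum to one.

A *loop* of length $\ell$ on a space $\Omega'$ consists of finite-valued random states $Z_0,\dots,Z_\ell$, with $Z_0$ and $Z_\ell$ constant, and forecasts $V_t=V_t(Z_t)$. For each $t<\ell$, there must be a joint law of $Z_t$, $Z_{t+1}$ and a sequence $Y_1,Y_2,\dots$ such that the $Y_j$ are independent with law $V_t$ given $Z_t$, and

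$$V_{t+1}=\sum_j\pi_j\,\mathrm{Law}(Y_j\mid Z_{t+1}). \tag{6}$$

We use (6) as the definition of $V_{t+1}$. It implies $EV_t=V_0$ for all $t$, and hence $V_\ell=V_0$. If $Z_{t+1}$ is independent of the $Y_j$ given $Z_t$, then $V_{t+1}=E[V_t\mid Z_{t+1}]$. We call this a *forgetting step*.

**Lemma 4.1** *Let $a,s\ge1$ and $T\ge2$ be integers with $aTw\le1$. Suppose that a loop of length $Ts$ satisfies $\mathrm{TV}(V_t,V_{t+1})\ge1/8$ almost surely for $s\le t<Ts$.*

*Let $\Omega$ consist of $aT$ disjoint copies of $\Omega'$, each given mass $w$, and a point that carries any remaining mass. Run independent loops on the copies, with $a$ copies at each of the time offsets $0,s,\dots,(T-1)s$, modulo $Ts$. Then the finite set of resulting forecasts admits an $(n,\epsilon)$-link with $\epsilon^2=a(T-1)w/64$.*

*Proof.* Choose the time uniformly modulo $Ts$. Let $P$ be the combined forecast at that time and $Q$ the forecast one step later. They have the same distribution.

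Assign the $n$ observations independently to the copies or the extra point, according to their masses. Give the $j$th observation assigned to a copy the value $Y_j$ of that copy. Given the time and the old states, this is an independent sample from $P$. Given the time and the new states, the mean of $n\mathbb P_n$ on a copy is

$$\sum_j\Pr\{\mathrm{Bin}(n,w)\ge j\}\,\mathrm{Law}(Y_j\mid Z_{t+1})=nw\,V_{t+1}.$$

Thus $E[\mathbb P_n\mid Q]=Q$. At every time, $a(T-1)$ copies are at a stage $t\ge s$, and each contributes at least $w/64$ to $h^2(P,Q)$. ■

### 4.2 Mixtures of uniform distributions

**Theorem 4.2** *Let $\mathcal M$ consist of all mixtures of at most four uniform distributions on subintervals of $[0,1]$. For every $n$, no regular scoring rule is $(n,1/12)$-proper on $\mathcal M$.*

*Proof.* Take $T=2$, $a=1$ and $w=1/2$. Let $U_I$ be uniform on $I$, and put $U=U_{[0,1)}$. For $t<s$, the state is a pair $(x_t,I_t)$, where $I_t$ is a dyadic interval of length $2^{-s}$, and

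$$V_t=(1-x_t)U+x_tU_{I_t},\qquad x_0=0 .$$

The first $s-1$ steps are as follows.

- If $x_t=0$, choose one of $Y_1,\dots,Y_n$ at random, let $I_{t+1}$ be the interval containing it, and put $x_{t+1}=1/n$.
- If $x_t>0$, generate each $Y_j$ by first choosing a mixture component. Keep the interval, and let $x_{t+1}$ be the fraction of the first $n$ choices that select $U_{I_t}$.

In both cases, each $Y_j$ with $j\le n$ has law $(1-x_{t+1})U+x_{t+1}U_{I_{t+1}}$ given the old and new states. Since $\pi_j=0$ for $j>n$, this agrees with (6).

The chain $x_t$ has transition probabilities that do not depend on $s$, and it is eventually absorbed at $1$. Choose $s\ge2$ so that $\bar x=Ex_{s-1}\ge1/4$. By symmetry, $I=I_{s-1}$ is uniformly distributed and independent of $x_{s-1}$. Forgetting $x_{s-1}$ gives $V_s=(1-\bar x)U+\bar xU_I$.

In each of $s$ further forgetting steps, replace $I$ by its dyadic parent. Each step has total variation size $\bar x/2\ge1/8$, and the last returns to $U$. Place the two copies in Lemma 4.1 on the two halves of $[0,1]$. All resulting forecasts belong to $\mathcal M$, and $\epsilon^2=1/128>1/144$. Theorem 2.2 completes the proof. ■

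This model can be estimated uniformly at rate $n^{-1/2}$ in total variation. Indeed, the sets on which one of its densities exceeds another are unions of boundedly many intervals, so the minimum distance method applies (Devroye and Lugosi 2001).

### 4.3 The quadratic lower bound

**Theorem 4.3** *For each $\gamma\ge1$ there are positive constants $c_\gamma$ and $b_\gamma$ with the following property. If $b_\gamma\le b\le H$ and $0<r\le1/(9\gamma)$, there is a finite model of type $(H,b,r)$, on a finite sample space, on which no regular scoring rule is $(n,\gamma r)$-proper for any*

$$n\le c_\gamma\,\frac{Hb}{r^2(\log b)^2}.$$

The task is to make the forecast concentrate quickly on a long bit string, which we call a key. The key is then forgotten one bit at a time. Repeated resampling of $m$ observations, as in the Wright–Fisher model (Ewens 2004), needs order $m$ steps to fix a key. We do it in order $\sqrt m$ steps.

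Each observation carries a label. First, every set of $d=\sqrt m$ labels fixes a key of its own, and all sets do so simultaneously in order $d$ steps. Next, resampling leaves at most $d$ labels alive, which takes order $m/d=d$ steps. Whichever labels survive, they already share a key. The intermediate forecasts are very complicated, but Lemma 4.1 confines them to a small part of the mass.

*Proof.* Let $d$ be a large integer, and put

$$T=\lceil128\gamma^2\rceil+1,\qquad m=d^2,\qquad J=d^4,\qquad s=63d+2,\qquad k=(T-1)s .$$

Assume that $nw\le m/6$. Then

$$\sum_{j>m}\pi_j\le\Pr\{\mathrm{Bin}(n-1,w)\ge m\}\le(enw/m)^m\le2^{-m}. \tag{7}$$

*The sample space.* A point of $\Omega'$ is a pair $(v,y)$. The label $v$ lies in $\{1,\dots,J\}$, and $y$ has a coordinate $y_A\in\{0,1\}^k$ for every $d$-element set $A$ of labels.

For $t<s$, the state is $Z_t=(\alpha,\rho)$. Here $\alpha$ is a distribution of labels, and $\rho=(\rho_A)$ is a family of distributions of keys. Define a measure $R(\alpha,\rho)$ by drawing $v$ from $\alpha$ and then drawing the coordinates independently, with $y_A\sim\rho_A$ if $v\in A$ and $y_A$ uniform otherwise. Initially $\alpha$ and all $\rho_A$ are uniform, and $V_0=R(Z_0)$ is uniform on $\Omega'$.

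We will maintain the inequality between measures

$$V_t\ge\theta^tR(Z_t)\quad\text{for }t<s,\qquad\theta=(1-2^{-m})(1-d^{-2}). \tag{8}$$

Given $Z_t$, draw $Y_1^\circ,\dots,Y_m^\circ$ independently from $R(Z_t)$. The next state will depend only on $Z_t$, these variables and additional independent randomness. For $j\le m$, set $Y_j=Y_j^\circ$ with probability $\theta^t$, using independent coins. Otherwise draw $Y_j$ from the normalized remainder $V_t-\theta^tR(Z_t)$. For $j>m$, draw $Y_j$ from $V_t$.

By (6) and (7), inequality (8) passes to $t+1$ provided that

$$\mathrm{Law}(Y_j^\circ\mid Z_{t+1})\ge(1-d^{-2})\,R(Z_{t+1})\qquad\text{for }j\le m. \tag{9}$$

*Fixing the keys.* During the first $3d$ steps, $\alpha$ remains uniform. For each label $v$, let $y^{(v)}$ be the $y$-part of the first $Y_j^\circ$ with that label. If there is none, draw $y^{(v)}$ afresh from the conditional law of $R(Z_t)$ given $v$. Let the new $\rho_A$ be the empirical distribution of the $d$ keys $y^{(v)}_A$, $v\in A$.

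Given $Z_t$, these arrays of keys are independent across $A$ and independent of the sampled labels. Within each array the entries are independent and identically distributed. Conditioning on their empirical distributions preserves independence across $A$, and gives each entry the corresponding empirical distribution as its law. Coordinates with $v\notin A$ remain independent and uniform.

Thus, given both states and the sampled labels, $y^{(v)}$ has the conditional law of $R(Z_{t+1})$ given $v$. The sampled labels are uniform and independent of both states. Whatever its label, $Y_j^\circ$ is the first with that label with probability at least $1-m/J=1-d^{-2}$. This proves (9).

Each step multiplies $E[1-\sum_z\rho_A(z)^2]$ by $1-1/d$. After this stage,

$$E\sum_z\rho_A(z)^2\ge1-e^{-3}\ge0.95 . \tag{10}$$

*Thinning the labels.* During the next $60d+1$ steps, keep $\rho$ fixed and replace $\alpha$ by the empirical distribution of the $m$ sampled labels. By exchangeability, $Y_j^\circ$ has law exactly $R(Z_{t+1})$ given $Z_{t+1}$, so (9) holds. The evolution of $\alpha$ is independent of $\rho$.

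Regard each sampled label as choosing a parent uniformly from the preceding generation. Let $N_i$ be the number of ancestors of the final generation $i$ generations earlier. If $q\le m$ individuals choose parents, the expected number of distinct parents is

$$m\big(1-(1-1/m)^q\big)\le q-\frac{q(q-1)}{3m}.$$

Hence $e_i=E[N_i-1]$ satisfies $e_{i+1}\le e_i-e_i^2/(3m)$, which implies $e_i\le3m/i$. Markov's inequality with $i=60d$ shows that, after this stage,

$$\Pr\{|\mathrm{supp}\,\alpha|\le d\}\ge0.95 . \tag{11}$$

*Retaining one key.* Choose $A$ uniformly among the $d$-element sets that contain $\mathrm{supp}\,\alpha$, or among all $d$-element sets if there is none. Draw $K$ from $\rho_A$, and make a forgetting step to $Z_s=(A,K)$.

By symmetry, $A$ and $K$ are independent and uniform. We also have

$$R(\alpha,\rho)\{y_A=K\}\ge\mathbf 1\{\mathrm{supp}\,\alpha\subseteq A\}\,\rho_A(K).$$

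Given $(A,K)$, the two factors on the right are independent. By symmetry, their conditional means are the left sides of (11) and (10). Since $\theta^s\to1$ as $d\to\infty$, inequality (8) gives, for large $d$ and every value of $(A,K)$,

$$V_s\{y_A=K\}\ge0.95^2\,\theta^s\ge\tfrac34 . \tag{12}$$

*Forgetting the key.* In the remaining $k$ steps, forget the bits of $K$ one at a time. Forget $A$ together with the last bit.

Consider the event that $y_A$ agrees with $K$ in the bit about to be forgotten. By (12), its forecast probability is at least $3/4$ before the step. Afterwards its complement has probability at least $\frac12\cdot\frac34$, because the forgotten bit is uniform. At the final step that probability is $1/2$. Each step therefore has total variation size at least $\frac34-\frac58=\frac18$. We have constructed a loop of length $s+k=Ts$ as in Lemma 4.1.

*The size of the model.* Take

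$$a=\lfloor H/b\rfloor,\qquad w=\frac{r^2}{2a},\qquad n=\Big\lfloor\frac{ad^2}{3r^2}\Big\rfloor .$$

Then $nw\le m/6$ and $aTw\le1$. Lemma 4.1 gives a finite model with an $(n,\epsilon)$-link, where $\epsilon^2=(T-1)r^2/128\ge\gamma^2r^2$.

To obtain centers, replace the forecasts on the $a$ copies at a stage $t<s$ by $V_0$. This changes the combined forecast by at most $2aw=r^2$ in squared Hellinger distance.

For $t\ge s$, the state $Z_t$ is uniform on at most $\Lambda=J^d2^k$ values. There are therefore at most $Ts\,\Lambda^{aT}$ centers. Moreover, $EV_t=V_0$ implies $V_t\le\Lambda V_0$ for $t\ge s$. So the centers have densities at most $\Lambda$ with respect to the forecast that equals $V_0$ on every copy.

Choose the largest $d$ for which $\log\Lambda\le b/(2T)$. For large $b$, this gives $d\ge c'_\gamma b/\log b$ and $\log(Ts)\le b/2$. The model then has type $(H,b,r)$, and $n\ge c_\gamma Hb/(r^2(\log b)^2)$. Theorem 2.2 completes the proof. ■

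Fix $\gamma$ at least as large as the constant in Corollary 3.4, and put $\epsilon=\gamma r$. Let $n^*$ be the smallest $n$ for which every model of type $(H,b,r)$ has an $(n,\epsilon)$-proper rule. In the range of Theorem 4.3, we have proved

$$c_\gamma\,\frac{Hb}{\epsilon^2(\log b)^2}\;\le\;n^*\;\le\;C_\gamma\,\frac{\big(H+\log(1/\epsilon)\big)\big(b+\log(1/\epsilon)\big)}{\epsilon^2}. \tag{13}$$

The case $b=H$ is the quadratic law for models about which only a covering number is known.

## 5 Optimum score estimation

Inequality (2) bounds the error of any fit whose mean score is nearly as high as that of the truth. Since it holds for all $n$, rules for different radii can be added.

**Theorem 5.1** *Let $\mathcal A$ be countably generated, and let $\mathcal M$ have type $(H_j,b_j,2^{-j})$ for every $j\ge1$. There is a bounded scoring rule, strictly proper relative to all probability measures, with the following property. If $P\in\mathcal M$ and an estimator $\hat P\in\mathcal M$ satisfies $\mathcal S_n(\hat P)\ge\mathcal S_n(P)-1/n$, then*

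$$E_P\,h^2(\hat P,P)\le C\inf_{j\ge1}\Big\{4^{-j}+\frac{j^2(H_j+j)(b_j+j)}{n}\Big\}.$$

*The rule does not depend on $n$. In particular, the bound holds for every $1/n$-maximizer of the mean score over any submodel that contains $P$.*

*Proof.* Let $S_j$, $B_j$, $L_j$ and $\Gamma_j$ come from Theorem 3.1 at radius $2^{-j}$. Put $\omega_j=(j^2B_jL_j)^{-1}$ and $S=S_0+\sum_j\omega_jS_j$. The series converges uniformly, and $S$ is strictly proper.

Under $S_0$, no forecast beats $P$ in mean score by more than $\Gamma_0=\sum_i2^{-i}(\mathbb P_n(E_i)-P(E_i))^2$, whose expectation is at most $1/n$. Summing (2) therefore gives, for each $j$,

$$\omega_j\big(c\,h^2(\hat P,P)-C4^{-j}\big)\le\frac1n+\Gamma_0+\sum_i\omega_i\Gamma_i .$$

The right side has expectation at most $C/n$. ■

The theorem applies to every totally bounded model, with $b_j=H_j$. If $H_j=O(2^{pj})$ for some $p>0$ and $b_j=O(j)$, it gives the Le Cam–Birgé rate $n^{-2/(2+p)}$ up to logarithmic factors, with no bracketing assumption.

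Three limitations should be kept in mind. First, the lower bounds are statements about expected scores, as propriety itself is. They do not bound the risk of the maximizer over the whole model from below. An overfitted neighbor of the truth could outscore all distant rivals, and a rule could lose in expectation through rare events. Second, (13) is a worst-case result for entropy at a single radius. We have not shown that Theorem 5.1 is sharp for models whose entropy is polynomial at all radii. Third, the rule of Section 3 is defined through a cover of the model, and we make no claim about its computational cost.
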